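\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ccr}{c_{\rm cr}}

\title{Maximum matching on biased random graphs:\\ $c=e$ is a tricritical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random graph $G(n,c/n)$ is reweighted by a factor $q$ for every vertex that a maximum matching leaves uncovered. For $q=1$ there is a continuous transition at $c=e$: the perfectly matched part of the graph acquires an extensive leaf-removal core, and minimum vertex covers become extensively larger than maximum matchings. We prove that this transition is continuous \emph{if and only if} $q\le1$. For $q<1$ it occurs at $c=q+(e^q-1)/q$, and the core exponent changes from $1$ to $2$. For every $q>1$ both quantities jump. The scaling function near the tricritical point is also obtained; the jump in core density is asymptotic to $32(q-1)^2/e$. For $q$ below some constant $q_0>1$, the same formulas hold for the leaf-removal core of the whole graph.
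\end{abstract}

\section{Introduction}

In many random optimization problems the glassy phase is carried by a core, the part of the instance that survives all local simplifications. The core often appears with a jump, as in random 3-XOR-Sat \cite{MRZ}. Maximum matching behaves differently. If leaves of $G(n,c/n)$ are repeatedly deleted together with their neighbours, the remaining core has density zero for $c\le e$, and its density grows continuously beyond that point \cite{KS,AFP,BG}. Zhou and Ou-Yang \cite{ZO} argued by the cavity method that this is a continuous glassy transition. They linked it to the breakdown, for $c>e$, of the equivalence between maximum matching and minimum vertex covering.

Typical graphs have since been studied in detail. There are a cavity computation of the number of matchings \cite{ZM}, a rigorous cavity method for their maximum size \cite{BLS}, a central limit theorem \cite{GKSS}, and a limit law for the core at $c=e$ \cite{BC}. Liu \emph{et al.}\ \cite{Liu} found, non-rigorously, that core percolation stays continuous when the degree distribution of an undirected network is changed, but can be discontinuous in directed networks. Less is known about ensembles that are biased by the value of the optimum. For vertex covers they were treated by replica and cavity heuristics \cite{MZ,Riv}. The large deviation principle of \cite{BCap} leads to a variational problem over random trees, which it does not solve. The model for a complete answer is the bias by the number of components, under which the giant component appears continuously exactly when the weight per component is at most $2$ \cite{BGJ}.

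This leaves two questions. (1) How far can the random graph be biased before the continuity described in \cite{ZO} is lost? (2) What is the structure of the biased graph? We answer both for the ensemble that gives weight $q$ to each vertex missed by a maximum matching.

We find that the unbiased graph lies exactly at the limit of continuity. The transition is continuous for all $q\le1$, and discontinuous for every $q>1$, however close to $1$. Thus $(c,q)=(e,1)$ is a tricritical point. The familiar linear growth of the core above $c=e$ is a tricritical exponent; along the rest of the critical line the growth is quadratic.

The reason is that the perfectly matched part of the biased graph looks like that of an \emph{unbiased} graph with an explicit effective degree $\hat c$. For $q\le1$ this degree passes through $e$, and for $q>1$ it jumps over $e$. We locate the transition by the core and by the covering--matching gap. We do not count the states of \cite{ZO}.

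\section{Model and exact calculations}

Let $\PP$ be the law of $G(n,p)$. We write $p=1/N$, let $N\to\infty$, and allow any $n$ with $n/N\to c$. Let $\nu(G)$ and $\tau(G)$ be the sizes of a maximum matching and of a minimum vertex cover. For fixed $q>0$ the biased ensemble is
\begin{equation}\label{model}
\PP_q(G)=Z^{-1}q^{\,n-2\nu(G)}\,\PP(G).
\end{equation}
An event holds \emph{with exponentially high probability} (w.e.p.) if it fails with probability $e^{-\Omega(N)}$. A limit holds w.e.p.\ if it does so to within every fixed $\varepsilon>0$.

The \emph{core} of a graph is what remains after repeatedly deleting isolated vertices, and leaves together with their neighbours. It does not depend on the order of deletions \cite{BG}. Let $\Gamma(S)$ be the set of vertices with a neighbour in $S$, and put
\[
\delta(G)=\max_{S\subseteq V}\bigl(|S|-|\Gamma(S)|\bigr).
\]
The maximized function is supermodular, so it has a unique minimal maximizer $D$; see \cite{Zhang,LM}. Put $A=\Gamma(D)$ and $C=V\setminus(D\cup A)$. We shall see that $G[C]$ can be perfectly matched, up to $o(n)$ vertices. We call its core the \emph{matched core} $K(G)$. It is contained in the core of $G$.

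For $\eta>0$ let $\xi=\xi(\eta)\in(0,1]$ solve $\xi e^{-\xi}=\eta e^{-\eta}$, and put
\[
\lambda=\eta-\xi,\qquad k(\eta)=\lambda+\eta\xi,\qquad \hat c(\eta)=\eta e^{\xi},\qquad f(x)=e^x-1-x .
\]
At average degree $\hat c$, the cavity probabilities of \cite{ZO} are $1-p_1=\eta/\hat c$, $p_2=\xi/\hat c$ and $p_3=\lambda/\hat c$. For $\eta\le1$ we have $\xi=\eta$. For $\eta>1$,
\begin{equation}\label{conj}
\xi=\frac{\lambda}{e^\lambda-1},\qquad
\eta+\xi=\lambda\coth\frac\lambda2>2,\qquad
\eta\xi=B(\lambda):=\Bigl(\frac{\lambda/2}{\sinh(\lambda/2)}\Bigr)^2<1 .
\end{equation}
In this range $\xi'=-r/\eta$, where $r=\xi(\eta-1)/(1-\xi)$ lies in $(\xi,1)$. Hence $k$ and $\hat c$ are increasing bijections of $(0,\infty)$, with $k(1)=1$ and $\hat c(1)=e$. We write $\eta(k)$ for the inverse of $k$. Finally define
\begin{align}
c_q(\eta)&=q\xi+\frac{\eta f(q\xi)}q+k(\eta)=\frac{\eta e^{q\xi}+(q-1)(\eta+q\xi)}{q},\label{cq}\\
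u(\eta)&=\ln\eta+q\xi,\qquad
W(\eta)=-c_q(\eta)\,u(\eta)+(q-1)\eta\xi+\tfrac12(q-1)^2\xi^2,\notag
\end{align}
and $c_*(q)=c_q(1)=q+(e^q-1)/q$.

Let $\Delta(c)$ be the limit of $(\tau-\nu)/n$ in the unbiased graph. It is continuous, vanishes for $c\le e$, and is positive for $c>e$ (Lemma~\ref{gap} in the appendix).

\begin{theorem}\label{T1}
Let $c,q>0$. Suppose that among the roots of $c_q(\eta)=c$ a single root $\eta$ maximizes $W$. Then, w.e.p.\ under $\PP_q$,
\[
\frac{|D|}n\to\frac{q\xi}c,\qquad
\frac{|C|}n\to\frac{k(\eta)}c,\qquad
\frac{|K|}n\to\kappa(c,q):=\frac{\lambda(1-\xi)}c,\qquad
\frac{\tau-\nu}n\to\frac{\hat c}{c}\,\Delta(\hat c).
\]
There is a constant $q_0>1$ such that, if $q<q_0$, the density of the core of $G$ also tends to $\kappa(c,q)$ w.e.p.
\end{theorem}

\begin{theorem}\label{T2}
For each $q>0$ there is a threshold $\ccr(q)$ such that the hypothesis of Theorem~\ref{T1} holds unless $q>1$ and $c=\ccr(q)$. The density $\kappa$ and the limit of $(\tau-\nu)/n$ vanish for $c<\ccr$ and are positive for $c>\ccr$.
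\begin{enumerate}
\item[(a)] If $q\le1$, then $\ccr=c_*(q)$ and both quantities are continuous in $c$. As $c\downarrow\ccr$, we have $\kappa\asymp(c-\ccr)^2$ for $q<1$, and $\kappa\asymp c-e$ for $q=1$.
\item[(b)] If $q>1$, then $\ccr<c_*(q)$ and both quantities have positive limits as $c\downarrow\ccr$.
\item[(c)] Let $q=1+\sigma$ and $c=c_*(q)+et\sigma^2$ with $t$ fixed. Put $t_-=0$ and $t_+=-4/3$. Then
\[
\lim_{\sigma\to0^\pm}\frac{\kappa(c,q)}{\sigma^2}=
\begin{cases}
0,&t<t_\pm,\\[2pt]
\dfrac{18}e\bigl(\sqrt{1+2t/3}\pm1\bigr)^2,&t>t_\pm .
\end{cases}
\]
As $q\downarrow1$, the jump of $\kappa$ at $\ccr$ is $(32/e+o(1))(q-1)^2$.
\end{enumerate}
\end{theorem}

The proof factorizes the probability of the partition $(D,A,C)$. Two of the factors are not explicit. We remove one by adding a few edges, and determine the other from the normalization of the unbiased model. This leaves a maximization in two variables.

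\paragraph{The partition.}
A family of nonempty subsets of $D$, called hyperedges, is a \emph{hyperforest} if any $s\ge1$ of them cover at least $s+1$ points \cite{FKK}.

\begin{lemma}\label{part}
A partition $(D,A,C)$ of $V$ is the one defined above if and only if
\begin{enumerate}
\item[(i)] no edge joins $D$ to $D\cup C$;
\item[(ii)] the neighbourhoods in $D$ of the vertices of $A$ form a hyperforest;
\item[(iii)] $\delta(G[C])=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S$ is a maximizer then so is $S\setminus\Gamma(S)$, because its neighbours lie in $\Gamma(S)\setminus S$. Therefore
\begin{equation}\label{maxi}
D\subseteq S\setminus\Gamma(S)\quad\text{for every maximizer }S .
\end{equation}
Taking $S=D$ gives (i). If a nonempty $X\subseteq A$ had at most $|X|$ neighbours in $D$, then $D\setminus\Gamma(X)$ would be a smaller maximizer. If $S\subseteq C$ violated (iii), then $D\cup S$ would have a larger value than $D$.

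Conversely, assume (i)--(iii). By Hall's theorem $A$ can be matched into $D$, and some permutation of $C$ maps every vertex to a neighbour. Thus $|\Gamma(S)|\ge|S|-(|D|-|A|)$ for all $S$, and $D$ is a maximizer. If $D'\subsetneq D$ were another, then $A\setminus\Gamma(D')$ would violate (ii).
\end{proof}

The matching of $A$ into $D$ shows that $\tau(G)=|A|+\tau(G[C])$. Hence
\[
\gamma(G):=\tau(G)-\tfrac12(n-\delta(G))=\tau(G[C])-\tfrac12|C|
\]
depends only on $G[C]$. Deleting a vertex changes each of $\delta$ and $\tau$ by at most $1$.

The permutation of $C$ shows that $n-2\nu-\delta$ lies between $0$ and the maximum number of vertex-disjoint cycles in $G$. Among $\varepsilon N$ disjoint cycles, at least $m=\lfloor\varepsilon N/2\rfloor$ have length at most $2n/(\varepsilon N)$. The expected number $M$ of such short cycles is bounded, so this has probability at most $M^m/m!=e^{-\omega(N)}$. We may therefore replace $n-2\nu$ by $\delta$ in \eqref{model}, and $\tau-\nu$ by $\gamma$, without affecting any limit that holds w.e.p. We do so from now on.

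Call $(i,j,l)=(|D|,|A|,|C|)$ the \emph{type} of $G$, so that $\delta=i-j$. By Lemma~\ref{part}, a type has unbiased probability
\begin{equation}\label{type}
\frac{n!}{i!\,j!\,l!}\,(1-p)^{\binom i2+il}\;\PP\bigl(\mathrm{Bin}(i,p)\ge2\bigr)^j\;H(i,j)\,Q(l).
\end{equation}
Here $Q(l)=\PP(\delta(G(l,p))=0)$. The factor $H(i,j)$ is the probability that $j$ independent random hyperedges form a hyperforest, each being a $p$-random subset of $i$ points conditioned to have size at least $2$. Given the partition, under $\PP$ or $\PP_q$, the hyperforest is independent of $G[C]$, and $G[C]$ has the law of $G(l,p)$ conditioned on $\delta=0$.

Suppose $(i,j,l)/N\to(d,a,k)$ with $j\le i$, and let $c=d+a+k$. By Stirling's formula, \eqref{type} equals $H(i,j)Q(l)e^{N\Lambda+o(N)}$, where
\[
\Lambda(d,a,k)=c\ln c-cd+\tfrac12d^2-d\ln d+a\ln\frac{f(d)}a-k\ln k .
\]
We use the abbreviations $z=a/f(d)$ and $b=zd$. Put
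\[
a_*(d)=f(d)/d\quad(0<d\le1),\qquad a_*(d)=\xi(d)f(d)\quad(d>1),\qquad a_*(0)=0 .
\]
Call $(d,a)$ \emph{admissible} if $0\le a\le a_*(d)$. This implies $b\le1$. Lemma~\ref{forest} in the appendix shows that $H=e^{-o(N)}$ if $a<a_*(d)$, and $H=e^{-\Omega(N)}$ if $a>a_*(d)$.

\paragraph{Removing the factor $H$.}
A nonempty set $T$ of points is \emph{tight} in a hyperforest if it contains exactly $|T|-1$ hyperedges. The union of two intersecting tight sets is tight, so the maximal tight sets partition the points into \emph{blocks}. A new hyperedge destroys the hyperforest property exactly when it lies inside a block. A random hyperedge contains a uniformly random pair. So if the largest block has $M$ points, then
\begin{equation}\label{reject}
\PP(\text{a new random hyperedge lies inside a block})\le\frac{M-1}{i-1}.
\end{equation}
Let $P(i,j,\gamma)$ be the unbiased probability that $|D|=i$, $|A|=j$ and $\gamma(G)=\gamma$.

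\begin{lemma}\label{reduce}
For every triple with $P(i,j,\gamma)>0$ there is a triple $(i',j',\gamma')$ with $i'\le i$ such that
\begin{gather*}
|(i'-j')-(i-j)|+|\gamma'-\gamma|=O(\ln^2N),\\
P(i',j',\gamma')\ge e^{-O(\ln^3N)}P(i,j,\gamma),\qquad H(i',j')\ge e^{-N/\ln N}.
\end{gather*}
\end{lemma}

\begin{proof}
Suppose $H(i,j)<e^{-N/\ln N}$. Let $\pi_s$ be the probability that a given hyperforest remains one when its $s$th hyperedge is resampled. Subadditivity of entropy for product measures \cite[Ch.~4]{BLM}, applied to the indicator of being a hyperforest, gives
\[
\ln\frac1{H(i,j)}\le\sum_{s=1}^j\E\Bigl[\ln\frac1{\pi_s}\Bigm|\text{hyperforest}\Bigr].
\]
Some pair is always an allowed replacement, so $\pi_s\ge N^{-3}$. Put $\rho=N/(4n\ln N)$. A set that is tight without the $s$th hyperedge is also tight with it. So if $M-1\le\rho(i-1)$, then \eqref{reject} gives $\ln(1/\pi_s)\le2\rho$ for all $s$. It follows that, with conditional probability $\Omega(\ln^{-2}N)$, there is a tight set $T$ with $|T|\ge2$ and $|T|>\rho i$. This event is independent of $\gamma$.

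Add an edge inside $T$ to obtain $G'$. A set of value $\delta(G)$ in $G'$ would be a maximizer for $G$ with the same neighbourhood in both graphs. This is impossible by \eqref{maxi}. On the other hand, $D\setminus T$ is adjacent to none of the $|T|-1$ vertices of $A$ whose hyperedges lie in $T$, so it has value at least $\delta(G)-1$. Hence
\[
\delta(G')=\delta(G)-1,\qquad D(G')\subseteq D\setminus T,\qquad|\gamma(G')-\gamma(G)|\le1 .
\]
The map $G\mapsto G'$ is at most $n^2$-to-one and multiplies probabilities by at least $1/N$. There are polynomially many triples. So one of the resulting triples has probability at least $N^{-O(1)}P(i,j,\gamma)$, and it has $i'\le(1-\rho)i$. The step can be repeated only $O(\ln^2N)$ times.
\end{proof}

\paragraph{The variational problem.}
With $\eta=\eta(k)$, define
\[
g(k)=-k\ln\eta-\eta\xi+\tfrac12\xi^2,\qquad
\chi(k)=k-2\ln\eta=\eta\xi-\ln(\eta\xi),
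\]
and $g(0)=0$. Differentiation gives
\begin{equation}\label{gprime}
g'(k)=-\ln\eta-1=\tfrac12\bigl(\chi(k)-k-2\bigr).
\end{equation}
The function $\chi$ decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$, with $\chi(1)=1$. Put
\[
\Psi_q(d,a,k)=\Lambda(d,a,k)+k\ln k+g(k)+(d-a)\ln q .
\]
Let $\Phi(c)$ be the maximum of $\Psi_q$ over admissible $(d,a)$ with $k=c-d-a\ge0$. The derivatives of $\Psi_q$ in three directions are
\begin{align}
(0,1,-1):&\quad\ln\frac{\eta(k)}{qz},\label{d1}\\
(-1,-1,2):&\quad\chi(k)-(b-\ln b),\label{d2}\\
(0,0,1):&\quad\ln c-d-\ln\eta(k).\label{d3}
\end{align}

\begin{lemma}\label{calc}
Every maximizer has the form $(d,a,k)=(q\xi,\ \eta f(q\xi)/q,\ k(\eta))$ with $c_q(\eta)=c$. At such a point $\Psi_q=c\ln c+W(\eta)$.
\end{lemma}

\begin{proof}
The terms $-d\ln d$, $-a\ln a$ and $g(k)$ have infinite slope at zero. So if $d=0$ we gain by raising $d$. If $a=0<d$ we gain by raising $a$ at the expense of $d$. If $k=0<a$ we gain by raising $k$ at the expense of $a$. Thus $d,a,k>0$. We claim that \eqref{d1} and \eqref{d2} vanish, which is clear unless $a=a_*(d)$.

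Suppose $a=a_*(d)$ and $d>1$. Put $d^*=\xi(d)$ and $w=d-d^*$. Then $a-w=d\,f(d^*)$ and $dd^*<1$, so $(d-w,a-w)$ is admissible. Using $\ln(d/d^*)=w$, \eqref{conj} and \eqref{gprime}, the gain from moving to $(d-w,a-w,k+2w)$ is
\begin{align*}
&wk+\tfrac32w^2+w\ln(dd^*)+wd^*+g(k+2w)-g(k)\\
&\qquad=\frac12\int_k^{k+2w}\chi-w\Bigl(2-\frac w2\coth\frac w2-\ln B(w)\Bigr)
=\frac12\int_k^{k+2w}\chi-\int_0^w\psi ,
\end{align*}
where $\psi=B-\ln B$ is increasing. The last equality is checked by differentiating in $w$. Now $\chi(t)>\psi(|t-1|)$ for $t\ne1$. Indeed, for $t>1$ we have $\chi(t)=\psi(\lambda)$ and $t-1=\lambda+B(\lambda)-1<\lambda$. For $t=1-x<1$ we have $\chi(t)=t-\ln t$, and $t<B(x)$ because $x+B(x)>1$. The integral of $\psi(|t-1|)$ over any interval of length $2w$ is at least $2\int_0^w\psi$. So the gain is positive, a contradiction.

Suppose $a=a_*(d)$ and $d\le1$, so that $b=1$. Since $a$ may be lowered, \eqref{d1} is nonnegative. On $(0,1]$ we have $a_*'\le1$ and $a_*''\ge1/3$, whence
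\[
a_*(d-s)\ge a-s+s^2/6 .
\]
By \eqref{d2} and $\chi\ge1$, moving by $s(-1,-1,2)$ loses at most $O(s^3)$. If \eqref{d1} were positive, raising $a$ by $s^2/6$ afterwards would give a net gain. So \eqref{d1} vanishes. The derivative \eqref{d2} equals $\chi(k)-1\ge0$ and its direction is allowed, so it vanishes too.

The two equations say that $z=\eta/q$ and, since $b\le1$ and $\eta\xi\le1$, that $b=\eta\xi$. Thus $d=q\xi$. Substituting, with $\ln(\eta/\xi)=\eta-\xi$, gives the value of $\Psi_q$.
\end{proof}

For $q=1$ we have $c_1=\hat c$. The maximizer is then unique, and the maximum is $0$.

\paragraph{The matched part.}
We now recover $Q$ from the fact that unbiased probabilities sum to one. O'Connell \cite{OC} used a similar inversion for connectivity.

\begin{lemma}\label{Q}
If $l/N\to k$ and $l\neq1$, then $N^{-1}\ln Q(l)\to k\ln k+g(k)$. If $k>0$ and $\eta=\eta(k)$, there are $i,j$ with $(i,j)/N\to(\xi,\eta f(\xi))$ such that both $H(i,j)$ and the unbiased probability of the type $(i,j,l)$ are $e^{-o(N)}$.
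\end{lemma}

\begin{proof}
Let $k>0$. The point $(\xi,\eta f(\xi))$ is admissible. By Lemma~\ref{forest} and a diagonal argument, we can choose $(i,j)/N$ tending to it with $H=e^{-o(N)}$. Since \eqref{type} is at most $1$ and $\Psi_1=0$ at this point,
\[
\limsup N^{-1}\ln Q(l)\le k\ln k+g(k).
\]
For $k=0$ this bound is trivial.

Next take the most likely triple in the unbiased graph with $c=\hat c(\eta)$, and apply Lemma~\ref{reduce}. The resulting type $(i',j',l')$ has probability $e^{-o(N)}$. Its limit points are admissible, and by the upper bound they satisfy $\Psi_1\ge0$. They therefore equal the unique maximizer. So $l'/N\to k$, and the upper bound is attained along $l'$.

To pass to an arbitrary sequence $l$, take such an $l'$ for $k-t$ and use $Q(l)\ge Q(l')Q(l-l')$. By considering a single spanning cycle (an edge if $s=2$), we have $Q(s)\ge\frac12(s-1)!\,p^s(1-p)^{s^2}$ for $s\ge2$. The loss in the exponent is thus $O(t\ln(1/t))$, and we let $t\to0$. The same bound covers $k=0$. The last assertion now follows from \eqref{type}.
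\end{proof}

Consequently, whatever holds w.e.p.\ in the unbiased graph of degree $\hat c(\eta(k))$ still holds w.e.p.\ after conditioning on that type. By the vertex-exposure martingale, $\gamma/N\to\hat c\,\Delta(\hat c)$ w.e.p.\ in that graph. Since the law of $G[C]$ depends only on $l$, we obtain, for every $q$,
\begin{equation}\label{transfer}
\gamma/N\to\hat c\,\Delta(\hat c)\quad\text{w.e.p., given any type with }l/N\to k>0,\qquad\hat c=\hat c(\eta(k)).
\end{equation}
We also obtain
\begin{equation}\label{free}
N^{-1}\ln Z\to\Phi(c).
\end{equation}
The lower bound follows from \eqref{type} and Lemmas~\ref{Q} and~\ref{forest}. For the upper bound, first apply Lemma~\ref{reduce} to the triple that contributes most. Adding a vertex changes $\ln Z$ by at most $|\ln q|$, so $\Phi$ is continuous.

\paragraph{The phase diagram: proof of Theorem~\ref{T2}.}
The function $c_q$ increases on $(0,1]$ from $0$ to $c_*(q)$, and it tends to infinity with $\eta$. For $\eta>1$,
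\begin{equation}\label{slope}
q\,c_q'(\eta)=e^{q\xi}(1-qr)+(q-1)(1-qr/\eta).
\end{equation}
As $\eta\downarrow1$ we have $r\to1$, and the right side tends to $(1-q)(e^q+q-1)$. This changes sign exactly at $q=1$.

If $q\le1$, the first term of \eqref{slope} exceeds $1-q$ and the second is at least $q-1$. So the root $\eta$ is unique, is continuous in $c$, and exceeds $1$ exactly when $c>c_*(q)$. Near the threshold $\kappa\asymp\lambda^2$. For $q<1$ the slope there is positive, so $\lambda\asymp c-c_*$. For $q=1$ we have $\ln\hat c=1+\lambda^2/24+O(\lambda^3)$. This proves (a).

Let $q>1$. We first show that $r$ is decreasing. Put $y=1-\xi$, $\theta=\ln\eta$ and $s=2\sinh(\theta/2)$. Then
\[
\frac{y^2}2+\frac{y^3}3<\xi-1-\ln\xi=\eta-1-\ln\eta=\frac{s^2}2+\sinh\theta-\theta<\frac{s^2}2+\frac{s^3}3 .
\]
Hence $y^2<s^2=(\eta-1)^2/\eta$, and
\[
(\ln r)'=\frac1{\eta-1}-\frac{\eta-1}{\eta y^2}<0 .
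\]
Both terms of \eqref{slope} therefore increase as long as $qr>1$, and their sum is positive once $qr\le1$. So after $\eta=1$ the function $c_q$ falls to a minimum $c_m>0$ and then rises. Its roots form three branches $\eta_0\le\eta_1\le\eta_2$, defined for $c$ in $(0,c_*]$, $[c_m,c_*]$ and $[c_m,\infty)$ respectively. Write $u_0,u_1,u_2$ and $W_0,W_1,W_2$ for the values of $u$ and $W$ on them.

The last expression in \eqref{cq} increases in both $\eta$ and $\xi$. So at fixed $c$ a larger root has a smaller $\xi$. Rewriting \eqref{cq} as
\begin{equation}\label{order}
qc=e^u+(q-1)(u+\xi-\ln\xi),
\end{equation}
we see that $u_0>u_1>u_2$ on $(c_m,c_*)$. The derivatives \eqref{d1} and \eqref{d2} vanish along every branch, so \eqref{d3} gives
\begin{equation}\label{env}
dW/dc=-u-1 .
\end{equation}
Thus $W_1-W_0$ and $W_2-W_1$ increase strictly on $[c_m,c_*]$. The first vanishes at $c_*$ and the second at $c_m$. Hence $W_1$ is the smallest of the three in between, and $W_2-W_0$ has a single zero $\ccr\in(c_m,c_*)$. There the maximizing root jumps from $\eta_0<1$ to $\eta_2>1$. This proves (b).

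For (c), regard $c_q$ on $\eta\ge1$ as an analytic function of $(\lambda,\sigma)$. By \eqref{slope} and the expansion of $\hat c$, for $\lambda=O(|\sigma|)$,
\begin{equation}\label{expand}
\partial_\lambda c_q=e\Bigl(\frac\lambda{12}-\frac\sigma2\Bigr)+O(\sigma^2),\qquad
c_q-c_*=e\Bigl(\frac{\lambda^2}{24}-\frac{\sigma\lambda}2\Bigr)+O(|\sigma|^3).
\end{equation}
Let $\sigma>0$ and $\lambda\le11\sigma$. The root $\eta_0$ with the same value of $c$ is $1-O(\sigma^2)$. So \eqref{order} gives $u_0-u=\sigma\lambda^2/(8e)+O(\sigma^4)$, and by \eqref{env},
\[
W-W_0=\int_0^\lambda(u_0-u)\,\partial_\lambda c_q\,d\lambda=\frac{\sigma\lambda^3(\lambda-8\sigma)}{384}+O(\sigma^6).
\]
The transition therefore occurs at
\begin{equation}\label{maxwell}
\lambda=(8+o(1))\sigma,\qquad\ccr=c_*-\bigl(\tfrac43e+o(1)\bigr)\sigma^2 .
\end{equation}
For $t>t_\pm$, the larger root of \eqref{expand} has $\lambda/|\sigma|\to6(\sqrt{1+2t/3}\pm1)$. Since $\kappa\sim\lambda^2/(2e)$, this proves (c). \qed

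\paragraph{The structure of the graph: proof of Theorem~\ref{T1}.}
By Lemma~\ref{calc}, the continuous function $\Phi(c)-c\ln c$ agrees at each $c$ with one of the branches of $W$. For $q\le1$ there is only one. For $q>1$ the function equals $W_0$ below $c_m$ and $W_2$ above $c_*$. Now $W_0$ meets no other branch on $[c_m,\ccr)$, and $W_2$ meets none on $(\ccr,c_*]$. So the function always equals the largest branch. Under the hypothesis of the theorem, $\Psi_q$ thus has a unique admissible maximizer $(d_0,a_0,k_0)$. By \eqref{env}, which holds for every $q$,
\[
\Phi'(c)=\ln c-d_0-\ln\eta(k_0).
\]

We must still exclude inadmissible types. Consider triples $(i,j,\gamma)$ of $\PP_q$-probability $e^{-o(N)}$, along a subsequence on which $(i,j,l)/N\to(d,a,k)$ and $N^{-1}\ln H(i,j)\to h$. Then $\Psi_q(d,a,k)+h=\Phi(c)$. The triples $(i',j',\gamma')$ given by Lemma~\ref{reduce} also have $\PP_q$-probability $e^{-o(N)}$, and their limit points are admissible. Hence
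\[
(d_0,a_0,k_0)=(d-w,\ a-w,\ k+2w)\quad\text{for some }w\ge0 .
\]
Changing $l$ and $n$ while keeping $i$, $j$ and $p$ fixed, we get from \eqref{free}
\[
\Psi_q(d,a,k+t)+h\le\Phi(c+t)\qquad(t>-k).
\]
Equality holds at $t=0$. So \eqref{d3} forces $k>0$ and $d+\ln\eta(k)=d_0+\ln\eta(k_0)$, that is, $\chi(k)=\chi(k_0)$. If $w>0$, this means $k<1<k_0$. By \eqref{transfer} and Lemma~\ref{gap}, $\gamma/N$ then tends to $0$ while $\gamma'/N$ has a positive limit. This contradicts $\gamma'-\gamma=O(\ln^2N)$. Therefore $w=0$ and $h=0$.

There are only polynomially many triples, so this proves the limits for $|D|$ and $|C|$. It also shows that the remaining limits need only be proved conditionally on a type that tends to $(d_0,a_0,k_0)$ and has $H=e^{-o(N)}$. For $\gamma$ this is \eqref{transfer}.

We turn to the cores. During leaf removal a vertex of $A$ keeps all its neighbours in $D$ until it is deleted, so it never becomes a leaf. Leaf removal on $G$ therefore induces a partial leaf removal on $G[C]$. In particular $K$ lies in the core of $G$. We use two further facts.

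First, for any $\varepsilon>0$ there is $\theta>0$ such that w.e.p.\ every set of at most $\theta N$ vertices meets at most $\varepsilon N$ edges. The unbiased failure probability is at most $2^n(3\theta c/\varepsilon)^{\varepsilon N}$, so this holds under $\PP_q$ as well.

Second, suppose that $(d,a)$ is admissible, that $H=e^{-o(N)}$, and that
\begin{equation}\label{peel}
d\le1\quad\text{or}\quad ze^{d-1}\le1 .
\end{equation}
By Lemma~\ref{forest}, repeatedly removing the leaves that lie in $D$ reduces $A$ to a set $A_0$ with $|A_0|/N\to0$ w.e.p.

Apply this to the unbiased graph of degree $\hat c$, conditioned on the type supplied by Lemma~\ref{Q}. There $d=\xi\le1$. Deleting the edges at $A_0$ produces a graph whose core is exactly $K$. So Lemma~\ref{core} gives $|K|/N\to\lambda(1-\xi)$ w.e.p. It also shows that w.e.p.\ $G[C]$ can be reduced to at most $(\lambda(1-\xi)+\varepsilon)N$ vertices in $R=R(\varepsilon)$ batches of simultaneous removals. Both statements concern $G[C]$ only, so they hold under $\PP_q$. This proves the limit for $|K|$.

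Now suppose that $(d_0,a_0)$ satisfies \eqref{peel}. In the biased graph, first reduce $A$ to $A_0$, and then carry out the $R$ batches in $C$ as far as possible. A removal depends only on earlier removals within distance $2$. So only vertices within distance $O(R)$ of $A_0$ are affected. By repeated use of the first fact, there are at most $\varepsilon N$ of them w.e.p. Hence the core of $G$ has limiting density $\kappa$.

It remains to check \eqref{peel}, which reads: $q\xi\le1$ or $u\le1+\ln q$. It holds for $q\le1$. Let $q=1+\sigma$ with $\sigma>0$ small. On the branch $\eta_0$, the function $u$ increases with $c$ and equals $q$ at $c_*$, and $du/dc\to1/e$ as $(\eta,q)\to(1,1)$. By \eqref{maxwell},
\[
u_0(\ccr)=q-\bigl(\tfrac43+o(1)\bigr)\sigma^2<q-\tfrac12\sigma^2\le1+\ln q .
\]
This settles $c<\ccr$. On the branch $\eta_2$ we start from $u_2(\ccr)<u_0(\ccr)$. Moreover $u'=(1-qr)/\eta<0$ as long as $q\xi>1$, because $r>\xi$. So \eqref{peel} holds for $c>\ccr$ too. \qed

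\section{Conclusion}

The continuous transition described in \cite{ZO} extends to every bias in favour of large matchings. Its threshold $q+(e^q-1)/q$ then takes every value between $1$ and $e$. It extends to no bias in favour of small matchings. The obstruction is visible in Lemma~\ref{calc}: a continuous passage through $\eta=1$ requires $d=q$ and $b=1$, and this point is admissible only when $q\le1$.

For $q\ge q_0$ we have determined the matched core and the covering--matching gap, but only a lower bound on the core of the whole graph. Whether the two cores have the same density for all $q$ remains open.

\section*{Appendix: three auxiliary lemmas}

We use the standard fact that the frequencies of bounded-depth neighbourhoods converge w.e.p.\ to those of the limiting Galton--Watson tree, both in $G(n,p)$ and in the incidence graph of independent random hyperedges. Indeed, moving one edge changes the number of vertices with a given neighbourhood (boundary degrees included) by $O(1)$. So Azuma's inequality applies once the number of edges, or the sizes of the hyperedges, are fixed.

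\begin{lemma}\label{forest}
Let $(i,j)/N\to(d,a)$ with $d>0$. If $a<a_*(d)$ then $H(i,j)=e^{-o(N)}$. If $a>a_*(d)$ then $H(i,j)\le e^{-\Omega(N)}$. If $a\le a_*(d)$ and \eqref{peel} holds, then for every $\varepsilon>0$, repeatedly deleting hyperedges that contain a point of degree one leaves at most $\varepsilon N$ of the $j$ independent hyperedges w.e.p.
\end{lemma}

\begin{proof}
By monotonicity we may assume $a>0$. Theorem~3 of \cite{BLS} states the following. Suppose that bipartite graphs converge locally to a unimodular two-type Galton--Watson tree whose degree distributions have finite means and generating functions $\phi_1,\phi_2$. Then the fraction of type-1 vertices missed by a maximum matching tends to
\[
\max_{t\in[0,1]}\Bigl[\phi_1\Bigl(1-\frac{\phi_2'(1-t)}{\phi_2'(1)}\Bigr)-\frac{\phi_1'(1)}{\phi_2'(1)}\bigl(1-\phi_2(1-t)-t\phi_2'(1-t)\bigr)\Bigr].
\]
In our incidence graph $\phi_1(t)=f(dt)/f(d)$, and $\phi_2$ is Poisson with mean $m=z(e^d-1)$. Let $U$ be the number of hyperedges missed. Substituting $w=d(1-e^{-mt})$ gives $U/N\to\max_{[0,d]}\Theta$, where
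\begin{gather*}
\Theta(w)=zf(w)-w-(d-w)\ln(1-w/d),\\
\Theta'(w)=z(e^w-1)+\ln(1-w/d),\qquad\Theta''(w)=ze^w-\frac1{d-w}.
\end{gather*}
Extending the range to $[0,d]$ is harmless, since $\Theta'<0$ for $w>d(1-e^{-m})$. By bounded differences the convergence holds w.e.p.

We claim that $\max\Theta=0$ exactly when $a\le a_*(d)$. We have $\Theta(0)=\Theta'(0)=0$, and $(d-w)e^w$ is unimodal with its peak at $w=d-1$. For $d\le1$ the claim follows at once. For $d>1$ take $z=\xi(d)$. Then $\Theta$ is concave, convex and concave on three successive intervals. Both $\Theta$ and $\Theta'$ vanish at $0$ and at $d-\xi(d)$, which lie in the first and the last interval respectively. Hence $\Theta\le0$, with equality at an interior point. Since $\Theta$ increases with $z$, the claim follows.

A hyperforest has $U=0$, which settles the case $a>a_*(d)$.

Let $a<a'<a''<a_*(d)$, and let $\varepsilon>0$ be small. Draw hyperedges one at a time, accepting each one that preserves a hyperforest. Suppose a block has more than $\varepsilon i$ points after $a'N$ draws. Then, with high probability, $\Omega(N)$ of the next $(a''-a')N$ draws fall inside it. This would give $U=\Omega(N)$ for the first $a''N$ draws, so the supposition has probability $o(1)$. By \eqref{reject}, with high probability $j$ hyperedges are accepted while all rejection probabilities are at most $\varepsilon$. Every such accepted sequence is at least $(1-\varepsilon)^j$ times as likely under independent sampling. So $H\ge(1-o(1))(1-\varepsilon)^j$.

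Finally, \eqref{peel} and admissibility make $\Theta$ strictly concave, so $\Theta'<0$ on $(0,d)$. The recursion on the limiting tree shows that $R$ parallel rounds of deletion leave $(zf(w_R)+o(1))N$ hyperedges, where
\[
w_0=d,\qquad w_{R+1}=d\bigl(1-e^{-z(e^{w_R}-1)}\bigr).
\]
This sequence decreases to a zero of $\Theta'$, hence to $0$.
\end{proof}

A \emph{round} of leaf removal deletes all current leaves with their neighbours, and then all isolated vertices. The next lemma adds exponential error bounds to the known size of the core \cite{KS,AFP}.

\begin{lemma}\label{core}
Let $c=\hat c(\eta)$ and $\varepsilon>0$. There are $R$ and $\theta>0$ such that the following hold w.e.p.\ in the unbiased graph $G$. After $R$ rounds at most $(\lambda(1-\xi)+\varepsilon)N$ vertices remain. Every graph obtained from $G$ by deleting at most $\theta N$ edges has a core whose size is within $\varepsilon N$ of $\lambda(1-\xi)N$.
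\end{lemma}

\begin{proof}
On the Poisson$(c)$ tree, the probability that the root survives $R$ rounds with degree $s$ tends, as $R\to\infty$, to $e^{-\eta}\lambda^s/s!$ for $s\ge2$ and to $0$ for $s\le1$. See \cite{KS,BG} and \cite[Secs.~2.2 and 3.4.1]{ZM}. This is the probability that no child sends the message ``match me'' (mean number $\xi$) and that $s$ children send an undetermined message (mean number $\lambda$). Since $ce^{-\eta}f(\lambda)=\lambda(1-\xi)$, the first assertion follows.

We next bound the core of $G$ from below, for $c>e$. Fix a large $L$, and then a large $R$. The graph $G_R$ left after $R$ rounds has three properties w.e.p. It has at most $L^{-5}N$ leaves. For $2\le s\le L$, its number of vertices of degree $s$ is within $L^{-5}N$ of $N\xi\lambda^s/s!$. At most $L^{-5}N$ of its edges meet a vertex of degree above $L$; call these edges special.

Condition on the degree sequence of $G_R$, on its special edges, and on the edges outside $G_R$. Rewiring the remaining edges with the same degrees does not affect the first $R$ rounds, so they form a uniform graph with given degrees at most $L$. At the cost of a constant factor in probability, replace this graph by a random pairing of half-edges.

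Continue removing leaves one at a time, revealing pairs as needed. During the first $L^{-3}N$ steps, the vertices already touched by a special or revealed edge carry $O(N/L)$ half-edges. Consider a step whose leaf has an unrevealed edge. Up to errors that vanish as $L\to\infty$, the neighbour of the leaf has on average $\eta$ further half-edges, and each of them leads to a vertex of degree two with probability $\xi$. So through non-special edges the step creates at most $L$ leaves, and at most $(1+\eta\xi)/2<1$ in conditional expectation. Special edges, and steps that start with one, create $O(L^{-4}N)$ leaves in total. Each step destroys a leaf. By Azuma's inequality the leaves run out within $L^{-3}N$ steps w.e.p., after only $O(N/L^2)$ further deletions. So the core size divided by $N$ tends to $\lambda(1-\xi)$ w.e.p.

Finally, let $\mathcal B$ be the set of graphs whose core size is off by more than $\varepsilon N$. The graphs obtained by adding at most $\theta N$ edges to a member of $\mathcal B$ have total probability at most
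\[
\PP(\mathcal B)\sum_{s\le\theta N}\binom{n^2}{s}\Bigl(\frac p{1-p}\Bigr)^s\le\PP(\mathcal B)\,e^{O(\theta\ln(1/\theta))N}.
\]
This is exponentially small for small $\theta$.
\end{proof}

\begin{lemma}\label{gap}
The limit $\Delta(c)$ exists and is continuous. It is zero for $c\le e$ and positive for $c>e$.
\end{lemma}

\begin{proof}
The independence ratio $1-\tau/n$ converges to a Lipschitz function $\alpha(c)$ \cite{BGT}. By \cite{KS},
\[
\frac\nu n\to x(c)=1-\frac{\eta+\xi+\eta\xi}{2c},\qquad c=\hat c(\eta).
\]
So $\Delta=1-\alpha-x\ge0$ is continuous. Leaf removal preserves $\tau-\nu$, so $\Delta=0$ for $c\le e$.

Let $\alpha_n(p)$ be the expected independence number of $G(n,p)$, and let $Y$ count the vertices that lie in every maximum independent set. Deleting a vertex lowers the independence number exactly when it is one of these. Adding an edge lowers it exactly when both ends are. Hence
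\[
\E Y=n(\alpha_n-\alpha_{n-1}),\qquad-(1-p)\,\alpha_n'(p)=\E\binom Y2 .
\]
For any $t>0$ we have $Y^2\ge2tnY-t^2n^2$, and so
\[
-n^{-2}\alpha_n'(p)\ge t\bigl(\alpha_n(p)-\alpha_{n-1}(p)\bigr)-\frac{t^2}2-\frac1{2n}.
\]
Integrate over $p\in[c_1/M,c_2/M]$ and sum over $M<n\le(1+\varepsilon)M$. Let $M\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
\[
\alpha(c_1)-\alpha(c_2)\ge t\bigl(c_2\alpha(c_2)-c_1\alpha(c_1)\bigr)-\tfrac12t^2(c_2-c_1).
\]
That is, $(1+tc)\alpha(c)-t^2c/2$ is nonincreasing in $c$.

Fix $c_0>e$. Differentiating $\xi=ce^{-\eta}$ and $\eta=ce^{-\xi}$ gives $1-x-cx'=(\eta+\xi)/(2c)$ and $x'=\eta\xi/(2c^2)$. Take $t=(\eta+\xi)/(2c)$ evaluated at $c_0$. Then $(1+tc)(1-x(c))-t^2c/2$ has derivative $\lambda^2/(8c_0^2)>0$ at $c_0$. Subtracting the nonincreasing function above, we see that $(1+tc)\Delta(c)$ is strictly increasing near $c_0$. It is nonnegative, so $\Delta(c_0)>0$.
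\end{proof}

\end{document}
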